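# Short edge paths in polytopes with additional constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norton, Plotkin and Tardos, and later Jüttner, showed that a linear program with a suitable strongly polynomial algorithm still has one after a constant number of arbitrary constraints are added. We prove a counterpart for the graph on which the simplex method moves. Let $P=\{x\in\mathbb R^n:Ax\le b\}$ be a polytope in which the product of any row of $A$ with any suitably scaled edge direction is an integer of absolute value at most $\Delta$. For fixed $k$, adding any $k$ real linear constraints to $P$ gives a polytope of diameter $O((n\Delta)^{4k^2+7k+8})$, regardless of $b$ and of the number of rows.

It follows that the polynomial Hirsch conjecture holds for polyhedra whose matrix becomes totally unimodular when a constant number of rows is deleted. Matching, matroid intersection and submodular flow polytopes with a constant number of budget constraints also have polynomial diameter. The paths need not be monotone. An example shows that no bound polynomial in $n$, $\Delta$ and $k$ is possible.

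## 1 Introduction

A well understood combinatorial problem often comes with a few extra requirements, such as bounds on the total cost or the total delay. Their coefficients are arbitrary, so they destroy both the integrality of the polytope and the structure of its matrix. One would like to know which good properties of the basic problem survive.

For algorithms, Megiddo's parametric search gives an answer. An algorithm is called *linear* in a part of its input if it only adds and compares numbers derived from that part, and multiplies them by numbers computed from the rest. Norton, Plotkin and Tardos [18] proved the following theorem with exponent $k+1$, and Jüttner [11] lowered the exponent to $k$.

**Theorem 1.1** ([18, 11]). *Suppose that $\max\{wx:Ax\le b\}$ is solved in time $T$, with $q$ comparisons, by an algorithm that is linear in $w$. Then, for fixed $k$, the problem with $k$ additional linear constraints can be solved in time $O(Tq^k)$.*

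This says nothing about the simplex method, for which even the existence of a short sequence of pivots is in question. The *diameter* of a pointed polyhedron is the diameter of the graph of its vertices and bounded edges. The polynomial Hirsch conjecture asserts that it is polynomial in the dimension and the number of facets. The general bound of Kalai and Kleitman [12] is quasi-polynomial. The strongly polynomial algorithms for linear programming announced in 2026 (see [14]) and Natura's short circuit walks [17] do not follow edges.

For the basic combinatorial problems, polynomial bounds are known. Naddef [16] treated 0/1 polytopes, and Kleinschmidt and Onn [13] treated lattice polytopes with small coordinates. The latter bound has no monotone version, as Black [2] showed. Dyer and Frieze [8] settled the totally unimodular case, which Bonifas, Di Summa, Eisenbrand, Hähnle and Niemeier [3] extended to bounded subdeterminants. The following form is due to Dadush and Hähnle.

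**Theorem 1.2** ([7]). *If $A$ is an integer matrix with $n$ columns whose subdeterminants are at most $\Delta$ in absolute value, then every pointed polyhedron $\{x:Ax\le b\}$ has diameter $O(n^3\Delta^2\log(2n\Delta))$.*

A single arbitrary constraint takes us outside all of these results. Borgwardt, Grewe and Lee [4] studied two systems linked by one shared constraint. We know of no earlier polynomial bound even for the following example.

**Budgeted flows.** We are given a network with real capacities and demands, and two real weight functions on the arcs. The polytope consists of the feasible flows whose two total weights have prescribed values.

Call a polytope $\{x:Ax\le b\}$ *$\Delta$-tame* if each edge has a direction vector $g$ for which $Ag$ is integral and $\|Ag\|_\infty\le\Delta$. As in Theorem 1.1, the number of rows may be exponential. The polytopes of flows, matchings, $b$-factors, spanning trees, matroid intersections and submodular flows are all $n$-tame. Our main result is the following.

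**Theorem 1.3.** *Let $k$ be fixed and let $P\subseteq\mathbb R^n$ be a $\Delta$-tame polytope. Let $Q$ be obtained from $P$ by adding $k$ linear equations or inequalities with arbitrary real coefficients. Then the diameter of $Q$ is $O((n\Delta)^{4k^2+7k+8})$, where the constant depends only on $k$.*

**Theorem 1.4.** *Let $k$ be fixed, and put $D=(n\Delta)^{4k^2+16k+22}$.*

*(a) Let $A$ be as in Theorem 1.2. Every pointed polyhedron defined by $Ax\le b$ and $k$ arbitrary further linear constraints has diameter $O(D)$.*

*(b) In Theorem 1.3, for any linear objective, each vertex of $Q$ is joined to an optimal one by a path of length $O(D)$ on which no vertex is worse than the first.*

Part (a) also applies to the dual polyhedron of a program with $k$ additional variables, with $n$ replaced by the number of rows of $A$. We make no claim about the primal polyhedron of such a program, and we do not give a pivot rule.

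The idea of the proof is to work on $P$ instead of $Q$. Let $H$ be the affine subspace defined by the additional constraints. In general position, the vertices and edges of $Q$ are the $k$-faces and $(k+1)$-faces of $P$ that meet $H$. We build a closed $k$-dimensional surface, made of few faces of $P$, that meets $H$ only in the two given vertices. We then fill it with few $(k+1)$-faces. The trace of the filling on $H$ contains the required path.

Section 2 collects some facts on tame polytopes. Section 3 shows that cycles have small fillings which stay in any halfspace containing them. Section 4 builds the surface from such fillings. Section 5 proves Theorem 1.4 and gives an exponential example for growing $k$.

Several tools are borrowed. Counting normal cones along a randomly shifted segment is the method of [5, 7], and the exponential distribution is used for this purpose in [7]. Our higher-dimensional version resembles the deformation theorem of Federer and Fleming [10]. Fixing a constraint with a large multiplier goes back to Tardos [21]; see also [9]. Claim 2.4 is a form of Goemans' lemma (see [19]). Following a family of convex sets by a few straight pieces is in the spirit of straight line complexity [1].

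## 2 Tame Polytopes

**Definition 2.1.** Let $\Delta\ge1$ be an integer. A polytope $P$ is **$\Delta$-tame** if it has a description $P=\{x:Ax\le b\}$, and each edge has a direction vector $g\ne0$, such that $ag$ is an integer with $|ag|\le\Delta$ for every row $a$ of $A$. We fix these vectors and call $\pm g$ the **edge directions**.

The main examples are the following.

- If $A$ is integral with subdeterminants at most $\Delta$ in absolute value, then $P$ is $\Delta$-tame by Cramer's rule.
- A 0/1 polytope in $\mathbb R^n$ described by a $0,\pm1$ matrix is $n$-tame. This covers matchings, $b$-factors, spanning trees and matroid intersections.
- A submodular flow polytope with real data is $n$-tame. Its matrix has entries $0,\pm1$. The affine hull of each face is defined by a totally unimodular subsystem [20, Chapter 60], so the edges have $0,\pm1$ directions.

Let $d=\dim P\ge1$. We drop the rows that are constant on $P$, and use $d$ independent rows as coordinates on the affine hull. Thus we may assume that $P$ is full-dimensional in $\mathbb R^d$ and that the edge directions lie in $\mathbb Z^d\cap[-\Delta,\Delta]^d$.

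For a face $K$ and an objective $w$, let $K^w$ be the face of $K$ on which $w$ is maximal. Let $\|w\|_K$ be the maximum of $|wg|$ over the edge directions of $K$. Then $\|w\|:=\|w\|_P$ is a norm. An edge *leaves* a face $E$ at $v$ if $v$ is its only vertex in $E$, and we orient such an edge away from $v$. We often use the following fact. If $E\subseteq K$, $v$ is a vertex of $E^w$, and $w$ strictly decreases along all edges of $K$ leaving $E$ at $v$, then $K^w\subseteq E$.

For each nonempty face $E$, let $w_E$ be the sum of a maximal independent set of rows tight on $E$. Then

$$P^{w_E}=E,\qquad \|w_E\|\le d\Delta,\qquad w_Eg\le-1\ \text{ for every edge direction $g$ leaving $E$.}\tag{1}$$

**Claim 2.2.** *Let $K$ be a face, and suppose that the row $a$ is tight on a nonempty proper face $E$ of $K$ and nowhere else on $K$. If $K^{w-\lambda a}$ meets $E$ and $\|\xi\|_K<\lambda$, then $K^{w+\xi}\subseteq E$.*

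*Proof.* Let $\mu(w)$ be the largest $\lambda$ for which $K^{w-\lambda a}$ meets $E$. Let $v$ be any vertex of $E^w$. Since $a$ is constant on $E$, the face $K^{w-\lambda a}$ meets $E$ exactly if it contains $v$. Hence

$$\mu(w)=\min\{wg/ag:\ g\text{ is an edge direction of $K$ leaving $E$ at $v$}\}.$$

Here $ag\le-1$. So $\mu$ is 1-Lipschitz with respect to $\|\cdot\|_K$ on each closed convex cone $\{w:v\in E^w\}$. Finitely many of these cones cover the space, so $\mu$ is 1-Lipschitz everywhere. Thus $\mu(w+\xi)>0$, and the formula shows that $w+\xi$ strictly decreases along the edges leaving $E$ at a vertex of $E^{w+\xi}$. □

**Claim 2.3.** *An $i$-dimensional face $E$ has at most $i!\,(2d\Delta)^i$ complete flags $E_0\subset\dots\subset E_{i-1}\subset E$.*

*Proof.* Describe a linear function on $E$ by its values on $i$ independent edge directions of $E$. Each flag gives a simplex with vertices $0,w_{E_0},\dots,w_{E_{i-1}}$, which are integer points of $[-d\Delta,d\Delta]^i$. These simplices span the maximal cones of a barycentric subdivision of the normal fan of $E$. Hence they have disjoint interiors, and each has volume at least $1/i!$. □

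The *scale* of a real number $x\ne0$ is $\lfloor\log_2|x|\rfloor$. If two sets have $p$ and $p'$ scales, then the quotients of their nonzero elements have at most $2pp'$ scales.

**Claim 2.4.** *The nonzero combinations of $m$ given reals, with integer coefficients of absolute value at most $B$, have $O(m\log(2mB))$ scales.*

*Proof.* Take positive combinations $v_1>\dots>v_p$ from every second scale that occurs. Then $v_{i+1}<v_i/2$, so their $2^p$ subset sums are distinct. These sums have coefficients at most $pB$ in absolute value. Therefore $2^p\le(2pB+1)^m$. □

**Claim 2.5.** *Let $\pi$ be an affine map from a polyhedron to $\mathbb R^r$. Suppose that a point $p$ lies in no image of a face that has dimension less than $r$. Then $G\mapsto G\cap\pi^{-1}(p)$ is an isomorphism from the poset of faces meeting the fibre onto the poset of nonempty faces of the fibre, and it lowers dimensions by $r$.*

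*Proof.* If $p\in\pi(G)$, then $\pi(G)$ has dimension $r$. Its boundary is covered by lower-dimensional images of faces, so $p$ is an interior point. Hence the fibre meets the relative interior of $G$, in a set of dimension $\dim G-r$. Every face of the fibre is its intersection with some face $G$, and the claim follows. □

## 3 Filling cycles

We use chains modulo 2. A *$j$-chain* $Z$ is a set of $j$-dimensional faces of $P$, its size is $|Z|$, and addition is symmetric difference. Its boundary $\partial Z$ consists of the $(j-1)$-faces that lie in an odd number of members of $Z$. A *cycle* is a chain with empty boundary, except that a 0-cycle is an even set of vertices. The vertices of a chain are the vertices of its members.

**Theorem 3.1.** *Let $P$ be a $\Delta$-tame polytope of dimension $d$, and let $1\le j\le d$. For every $(j-1)$-cycle $X$ and every linear function $f$ there is a $j$-chain $Z$ with*

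$$\partial Z=X,\qquad |Z|=O\big((d\Delta)^{4j+1}|X|\big),$$

*such that every vertex of $Z$ can be reached from a vertex of $X$ by an edge path along which $f$ does not decrease. The constant depends only on $j$.*

In particular, a cycle lying in a halfspace has a small filling in that halfspace.

*Proof.* Perturb $f$ so that it is nonconstant on every edge, keeping its sign on the edge directions where it was nonzero. It suffices to prove the theorem for the new $f$. We shall map $X$ into the space of objectives, translate it in the direction $f$, and collect the optimal faces that appear.

**Claim 3.2.** *There are faces $P=P_0\supset P_1\supset\dots\supset P_r$, ending in a vertex, and numbers $0=T_{-1}\le T_0\le\dots\le T_{r-1}=:T$ with $T_l\|f\|_{P_l}=3d^2\Delta^2$ for $0\le l<r$, such that $P^{w+tf}\subseteq P_l$ whenever $\|w\|\le2d\Delta$ and $t\ge T_{l-1}$.*

*Proof.* Suppose that $P_l$ is not a vertex, and let $v$ maximize $f$ on it. On the direction space of $P_l$, the function $f$ is a nonnegative combination of at most $d$ rows that are tight at $v$ and nonconstant on $P_l$. One of them, $a$, has coefficient $\lambda\ge\|f\|_{P_l}/(d\Delta)$, and $v$ also maximizes $f-\lambda a$ on $P_l$.

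Let $P_{l+1}$ be the face of $P_l$ where $a$ is tight. For $t\ge T_l$ we have $t\lambda\ge3d\Delta$, so Claim 2.2 gives $P_l^{w+tf}\subseteq P_{l+1}$. The $T_l$ are nondecreasing because the $\|f\|_{P_l}$ are nonincreasing. The claim follows by induction. □

Take the barycentric subdivision of the complex formed by the members of $X$ and their faces. Let $W$ send the barycentre of each face $E$ to $w_E$, and extend it affinely to each simplex $S$. For a vector $\xi$ with $\|\xi\|<1/\Delta$, to be chosen later, put

$$W_\xi(p,t)=W(p)+tf+\xi\qquad(0\le t\le T).$$

The *cells* of the domain are the sets $S\times\{0\}$, $S\times\{T\}$ and $S\times[0,T]$. Let $\mathcal N(G)=\{w:G\subseteq P^w\}$ be the normal cone of a face $G$. For an $i$-dimensional cell $U$, let $I(U)$ be the set of $i$-faces $G$ for which $W_\xi(U)$ meets $\mathcal N(G)$. Extend $I$ additively.

For almost every $\xi$ we have

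$$\partial I(U)=I(\partial U)\qquad(\dim U\ge1).\tag{2}$$

Indeed, let $\dim G=\dim U-1$. Apply Claim 2.5 to the polyhedron $U\times\mathcal N(G)$, the map $(q,w)\mapsto w-W_0(q)$ and the point $\xi$. The fibre is empty or a segment, so it meets zero or two facets. The facets have the form $U'\times\mathcal N(G)$ with $U'$ a facet of $U$, or $U\times\mathcal N(G')$ with $G$ a facet of $G'$. Hence $G$ occurs with the same parity on both sides of (2).

**Claim 3.3.** *If $p$ lies in a face $E$ of the complex, then $P^{W(p)+\xi}\subseteq E$.*

*Proof.* The vector $W(p)$ is a convex combination of vectors $w_{E_l}$ with $E_0\subset\dots\subset E_i\subseteq E$. Let $a$ be a row tight on $E$. By (1), $w_{E_l}-a/\Delta$ is maximal on all of $E_l$. So $W(p)-a/\Delta$ is maximal on $E_0$. By Claim 2.2, $a$ is tight on $P^{W(p)+\xi}$. □

Sum $I(S\times\{0\})$ over the simplices of dimension $\dim E$ that subdivide $E$. The result is $E$. For a vertex this is Claim 3.3. In higher dimension Claim 3.3 shows that the sum is $0$ or $E$, while (2) and induction show that its boundary is $\partial E\ne0$.

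Now let $Z$ be the sum of $I(S\times[0,T])$ over all $(j-1)$-simplices $S$, and compute $\partial Z$ by (2). The bottom cells contribute $X$. The side cells cancel because $X$ is a cycle. On the top cells the only optimal face is the vertex $P_r$, so they contribute nothing; for $j=1$ this uses that $|X|$ is even. Thus $\partial Z=X$.

Every vertex $v$ of $Z$ is optimal for some $w+tf$, where $w=W(p)+\xi$ and $t\ge0$. If $t>0$, walk from $v$ down to the $f$-minimal vertex of $P^{w+tf}$. That vertex remains optimal when $t$ is lowered to the next breakpoint. Repeating this, we arrive in $P^w$, which lies in a member of $X$ by Claim 3.3. The reversed walk is the required path.

It remains to choose $\xi$ so that $Z$ is small. Draw it with density proportional to $\exp(-4d\Delta\|\xi\|)$. Then $\|\xi\|$ has a gamma distribution with mean $1/(4\Delta)$, so $\|\xi\|<1/\Delta$ with probability at least $3/4$. Put $\rho=1/(12d^2\Delta^2)$. For faces $G\subseteq K$ define

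$$V_K(G)=\{w:\ G\subseteq K^{w'}\text{ for some $w'$ with }\|w-w'\|_K\le\rho\}.$$

**Claim 3.4.** *For every face $K$ and every $w_0$, the expected number of nonempty faces $G\subseteq K$ with $w_0+\xi\in V_K(G)$ is at most $e$.*

*Proof.* Let $w\in V_K(G)+3\rho w_G$. By (1), $|wg|\le\rho$ on the edges of $G$, and $wg\le-2\rho$ on the edges of $K$ leaving $G$. Hence $K^w\subseteq G$. At any vertex of $K^w$, the face $G$ is spanned by the edges of $K$ with $wg\ge-\rho$. So $w$ determines $G$, and the sets $V_K(G)+3\rho w_G$ are pairwise disjoint. Their probabilities therefore add up to at most 1. Translation by $3\rho w_G$ changes the density by a factor of at most $\exp(4d\Delta\cdot3\rho\cdot d\Delta)=e$. □

For each $S$ and each $l<r$, the set $W(S)+[T_{l-1},T_l]f$ has a $\rho$-net with respect to $\|\cdot\|_{P_l}$ of size

$$O\big((d\Delta/\rho)^{j-1}\cdot d^2\Delta^2/\rho\big)=O\big((d\Delta)^{3j+1}\big).$$

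There are at most $d$ values of $l$, and $O((d\Delta)^{j-1}|X|)$ simplices $S$ by Claim 2.3. If $\|\xi\|<1/\Delta$, then by Claim 3.2 every $G\in Z$ is counted in Claim 3.4 for one of these net points, with $K=P_l$. By Markov's inequality, the total count is at most twice its expectation with probability at least $1/2$. Hence some $\xi$ satisfies all our requirements. □

## 4 Eliminating the additional constraints

In this section we prove Theorem 1.3. All constants depend only on $k$.

We first reduce to equations in general position. The product of $P$ with a box is $\Delta$-tame. After adding at most $k$ slack variables we may therefore assume that all additional constraints are equations. Let $d\le n+k$ be the dimension of the new $P$. We may assume that $Q\ne\emptyset$ and omit dependent equations. Then $Q=P\cap H$, where $H=\{x:Cx=c\}$ and $C$ maps $\mathbb R^d$ onto $\mathbb R^k$. If $k=0$, apply Theorem 3.1 with $j=1$. If $k=d$, then $Q$ is a point. So let $1\le k<d$.

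Choose $c'\in C(P)$ outside all lower-dimensional images of faces. Take it so close to $c$ that every face meeting $H'=\{x:Cx=c'\}$ also meets $H$. The assignment $G\cap H'\mapsto G\cap H$ sends vertices to vertices, and edges to edges or vertices. As $c'\to c$, the polytope $P\cap H'$ converges to $Q$, and each of its vertices is within distance $o(1)$ of its image. So for $c'$ close enough, every vertex of $Q$ is an image, and the diameter of $Q$ is at most that of $P\cap H'$.

We may thus assume that Claim 2.5 applies to $H$. The vertices and edges of $Q$ correspond to the $k$-faces and $(k+1)$-faces of $P$ that meet $H$. A chain *avoids* $H$ if all its members are disjoint from $H$. Put

$$z(x)=Cx-c,\qquad L_i=\prod_{j=1}^{i}(d\Delta)^{4j+1}.$$

**Theorem 4.1.** *In this setting there is a $(k-1)$-cycle $B$ with the following property. For every $k$-face $F$ meeting $H$ there is a $k$-chain $X_F$ that avoids $H$ and satisfies*

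$$\partial X_F=B+\partial F,\qquad |X_F|=O\big((d\Delta)^{2k^2+3}L_k\big).$$

This implies Theorem 1.3. For two such faces $F\ne F'$, the chain $F+F'+X_F+X_{F'}$ is a cycle. By Theorem 3.1 it is the boundary of a chain $Z$ of size

$$O\big((d\Delta)^{2k^2+3}L_{k+1}\big)=O\big((d\Delta)^{4k^2+7k+8}\big).$$

The members of $Z$ that meet $H$ give a set of edges of $Q$ in which exactly $F\cap H$ and $F'\cap H$ have odd degree. This set contains a path between the two vertices.

*Proof of Theorem 4.1.* A **chart** is a map $\Psi=Mz/N$ from $P$ to $\mathbb R^k$, where $M$ is a nonsingular matrix and $N$ is an affine function positive on $P$. It vanishes exactly on $Q$. Put

$$h_\Psi(u)=\max_{x\in P}u\Psi(x).$$

The chart is **$R$-round** if $1/R\le h_\Psi(u)\le R$ for all Euclidean unit vectors $u$. The distance of two charts is $\max_{x\in P}|\Psi(x)-\Psi'(x)|$.

We first construct a curve of round charts. It starts at a chart independent of $F$ and ends at a chart that sends all vertices outside $F$ close to the origin. We then carry a cycle surrounding $H$ along this curve.

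Fix $F$, and note that $0$ is an interior point of $z(F)$. Let $\gamma$ be an affine function that is zero on $F$ and positive on the rest of $P$. For $t\ge0$ let

$$Y_t=\{y\in\mathbb R^k:\ yz(x)\le1+t\gamma(x)\text{ for all }x\in P\}.$$

These are polytopes with $0$ in their interior, and all of them lie in the polar of $z(F)$. For $t<t'$ we have $Y_t\subseteq Y_{t'}$ and $(t/t')Y_{t'}\subseteq Y_t$. Call $m_1,\dots,m_k\in Y_t$ a **$t$-basis** if every point of $Y_t$ is a linear combination of them with coefficients at most $4k$ in absolute value.

**Claim 4.2.** *The half-line $[0,\infty)$ can be cut into $O(d^{2k^2}\log^2(2d\Delta))$ closed intervals, each having a $t$-basis $m_1(t),\dots,m_k(t)$ in which every vector is either constant or proportional to $t$. On the unbounded interval all the vectors are constant.*

*Proof.* Let $(y_v,t_v)$ be the vertices of the polyhedron $\{(y,t):t\ge0,\ y\in Y_t\}$. Its only recession direction is $(0,1)$. So every $y\in Y_t$ is a convex combination

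$$y=\sum_v\lambda_vy_v\qquad\text{with}\qquad\sum_v\lambda_vt_v\le t.\tag{3}$$

For $t_v>0$ put $q_v=y_v/t_v$. At such a vertex, $k+1$ independent constraints coming from vertices of $P$ are tight. Hence the face of $P$ maximizing $q_vz-\gamma$ has a $k$-dimensional image under $(z,\gamma)$. Since $\gamma-q_vz$ is constant on this face, its image under $z$ is $k$-dimensional too. Therefore $q_v$ is the unique solution of a system

$$q\,Cg_i=\bar\gamma g_i\qquad(i=1,\dots,k),$$

where the $g_i$ are edge directions and $\bar\gamma$ is the linear part of $\gamma$.

By Cramer's rule, an $r\times r$ minor formed from $r$ of the vectors $q_v$ is a quotient of two multilinear forms in $rk$ edge directions. The forms depend only on $C$, $\gamma$ and the chosen coordinates. Their values are integer combinations of $d^{rk}$ fixed reals with coefficients at most $\Delta^{rk}$. By Claim 2.4, all the nonzero minors together have $O(d^{2k^2}\log^2(2d\Delta))$ scales.

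Let $r(t)$ be the rank of $\{q_v:t_v>t\}$. Let $\nu(t)$ be the largest absolute value of an $r(t)\times r(t)$ minor of this set, with $\nu(t)=1$ if $r(t)=0$. The pair consisting of $r(t)$ and the scale of $\nu(t)$ is lexicographically nonincreasing. So it is constant on each of $O(d^{2k^2}\log^2(2d\Delta))$ intervals $[\alpha,\beta)$.

Consider one of these intervals, with rank $r$. Choose $q_1,\dots,q_r$ among the $q_v$ with $t_v\ge\beta$ so that they have the largest possible minor. If $\beta=\infty$, then $r=0$. By Cramer's rule, every $q_v$ with $t_v>\alpha$ is a combination of them with coefficients at most 2 in absolute value. Also choose $y_1,\dots,y_k\in Y_\alpha$ with determinant of largest absolute value. Every point of $Y_\alpha$ has coefficients at most 1 in this basis.

For $\alpha\le t\le\beta$, the vectors

$$y_1,\dots,y_k,\ tq_1,\dots,tq_r$$

lie in $Y_t$. Split the sum (3) according to whether $t_v\le\alpha$. The first part lies in $Y_\alpha$, and the second is $\sum\lambda_vt_vq_v$. So every $y\in Y_t$ is a combination of the listed vectors with coefficients at most 2.

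Among these at most $2k$ vectors, any $k$ with determinant of largest absolute value form a $t$-basis. Each determinant is a constant times $t^i$ with $0\le i\le k$. Hence $k+1$ subintervals suffice to make the choice constant. □

To a $t$-basis we assign a chart. Put

$$s_0=1+t\gamma,\qquad s_i=s_0-m_iz,\qquad N=s_0+s_1+\dots+s_k.$$

Let $M$ have the rows $\pm m_1,m_2,\dots,m_k$, with the sign chosen so that $\det M>0$, and let $\Psi=Mz/N$. On an interval of Claim 4.2 we obtain charts $\Psi_t=M_tz/N_t$, where $M_t$ and $N_t$ depend affinely on $t$.

**Claim 4.3.** *There is a constant $R\ge1$ such that the following hold.*

*(i) The chart of every $t$-basis is $R$-round.*

*(ii) The charts of two $t$-bases, for the same $t$, are joined by a curve of $R$-round charts of length $O(1)$.*

*(iii) For positive $t,t'$ in one interval of Claim 4.2, the distance of $\Psi_t$ and $\Psi_{t'}$ is $O(|\log(t'/t)|)$.*

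*Proof.* All $s_i$ are nonnegative on $P$. Therefore

$$1\le s_0\le N,\qquad |m_iz|\le N\qquad\text{on }P.\tag{4}$$

(i) By (4), $|\Psi|\le\sqrt k$. Let $u$ be a unit vector and let $h=h_\Psi(u)>0$. Changing the sign of $u_1$ if necessary, the inequality $uMz\le hN$ reads

$$\sum_i(u_i+h)\,m_iz\le(k+1)h\,s_0 .$$

So the numbers $(u_i+h)/((k+1)h)$ are the coefficients of a point of $Y_t$. It follows that $1/\sqrt k\le\max_i|u_i|\le(4k(k+1)+1)h$.

(ii) Let the two charts be $Mz/N$ and $M'z/N'$. The matrix $G=M'M^{-1}$ has positive determinant, and the entries of $G$ and $G^{-1}$ are at most $4k$ in absolute value. By (4), both $N'/N$ and $N/N'$ are $O(1)$ on $P$. The polar decomposition gives a path $G_\theta$, $0\le\theta\le1$, from the identity to $G$ along which $G_\theta$, its inverse and its derivative are $O(1)$. The charts

$$\frac{G_\theta Mz}{(1-\theta)N+\theta N'}=\frac{G_\theta\Psi}{1-\theta+\theta N'/N}$$

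form the required curve if $R$ is large enough.

(iii) By (4), $|t\,\partial_t(m_iz)|\le N$ and $|t\,\partial_tN|\le(2k+1)N$. Hence $|t\,\partial_t\Psi_t|=O(1)$. □

From now on all charts are $R$-round. Put $\varepsilon=1/(10kR)$. Fix a triangulation of the unit sphere of $\mathbb R^k$ whose simplices have diameter at most $\varepsilon/R$, and choose a point $u_\sigma$ in each simplex $\sigma$. There are $O(1)$ simplices. Let $\Omega$ be the sum of those of dimension $k-1$. Define

$$\operatorname{Cap}(\Psi,\sigma,\eta)=\{x\in P:\ u_\sigma\Psi(x)\ge h_\Psi(u_\sigma)-\eta\}.$$

This is the intersection of $P$ with a halfspace. If $\tau$ is a face of $\sigma$, and $\Psi'$ is within distance $\varepsilon$ of $\Psi$, then

$$\operatorname{Cap}(\Psi,\tau,\eta)\subseteq\operatorname{Cap}(\Psi,\sigma,\eta+2\varepsilon),\qquad \operatorname{Cap}(\Psi,\sigma,\eta)\subseteq\operatorname{Cap}(\Psi',\sigma,\eta+2\varepsilon).\tag{5}$$

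Moreover,

$$u_\sigma\Psi\ge\frac1{2R}\qquad\text{on }\operatorname{Cap}(\Psi,\sigma,5k\varepsilon),\tag{6}$$

so these caps are disjoint from $H$.

A **belt** for $\Psi$ assigns to each $i$-simplex $\sigma$ an $i$-chain $\varphi(\sigma)$ of $P$ lying in $\operatorname{Cap}(\Psi,\sigma,3k\varepsilon)$. We require that $\varphi(\sigma)$ is a single vertex for $i=0$, and that $\partial\varphi(\sigma)=\varphi(\partial\sigma)$ for $i\ge1$. The belt is *small* if $|\varphi(\sigma)|=O(L_i)$.

The length of our curve of charts depends on the numerical data. To obtain a bound that does not, we need one belt that serves a long stretch of the curve. For a family of charts $\Psi_t=M_tz/N_t$, consider the affine functions

$$\ell_{\sigma,\theta,t}=u_\sigma M_tz-\theta N_t,\qquad\theta\in\varepsilon\mathbb Z\cap[0,R].$$

Call the family **quiet** if, for each $\sigma$ and $\theta$, neither of the following depends on $t$:

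- the sign of the increment of $\ell_{\sigma,\theta,t}$ along each edge of $P$;
- whether $\max_P\ell_{\sigma,\theta,t}\ge0$.

A single chart is a quiet family.

**Claim 4.4.** *For every quiet family there is one small belt that serves all charts within distance $\varepsilon$ of a member of the family.*

*Proof.* By the second condition, $\theta_\sigma=\varepsilon\lfloor h_{\Psi_t}(u_\sigma)/\varepsilon\rfloor$ does not depend on $t$. We define $\varphi(\sigma)$ by induction on $i=\dim\sigma$, so that it lies in $\operatorname{Cap}(\Psi_t,\sigma,(3i+1)\varepsilon)$ for every $t$.

For $i=0$ take a vertex maximizing $\ell_{\sigma,\theta_\sigma,t}$. By the first condition the same vertex works for all $t$. The maximum is nonnegative, so the vertex lies in the required caps.

For $i\ge1$ put $\theta=\theta_\sigma-3i\varepsilon$, which is positive. By induction and (5), the cycle $\varphi(\partial\sigma)$ lies in the halfspace $\ell_{\sigma,\theta,t}\ge0$ for every $t$. Fill it by Theorem 3.1, taking for $f$ the linear part of one of these functions. A path that is nondecreasing for this function is nondecreasing for all of them. So the filling $\varphi(\sigma)$ lies in all the halfspaces, and hence in the required caps. Its size is $O(L_i)$.

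Since $i\le k-1$, the second inclusion in (5) completes the proof. □

**Claim 4.5.** *If $\varphi$ and $\varphi'$ are small belts for the same chart $\Psi$, then $\varphi(\Omega)+\varphi'(\Omega)$ is the boundary of a $k$-chain of size $O(L_k)$ that avoids $H$.*

*Proof.* By induction on $i=\dim\sigma$ we construct an $(i+1)$-chain $\Gamma(\sigma)$ of size $O(L_{i+1})$, lying in $\operatorname{Cap}(\Psi,\sigma,(3k+2i)\varepsilon)$, with

$$\partial\Gamma(\sigma)=\varphi(\sigma)+\varphi'(\sigma)+\Gamma(\partial\sigma).$$

The last term is absent for $i=0$. By induction the right-hand side is a cycle of size $O(L_i)$, and by (5) it lies in the stated cap. Theorem 3.1 fills it there. Summing over $\Omega$ cancels the last terms. The chain $\Gamma(\Omega)$ avoids $H$ by (6). □

**Claim 4.6.** *For every belt, $\varphi(\Omega)\ne0$.*

*Proof.* Let $U_\sigma$ be the union of the open halfspaces $\{p:u_\tau p>0\}$ over the faces $\tau$ of $\sigma$, including $\sigma$. Each of these halfspaces contains $\sigma$. So $U_\sigma$ is a star-shaped subset of $\mathbb R^k\setminus\{0\}$, and $U_\tau\subseteq U_\sigma$ for $\tau\subseteq\sigma$.

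Apply $\varphi$, subdivide barycentrically, and map by $Mz$. This gives an augmentation-preserving chain map from the triangulated sphere to the singular chains of $\mathbb R^k\setminus\{0\}$. By (6) it sends $\sigma$ into $U_\sigma$. The inclusion of the sphere does the same.

By the acyclic carrier theorem [15, §13], two augmentation-preserving chain maps with a common acyclic carrier are chain homotopic. The inclusion sends $\Omega$ to a nonzero reduced homology class modulo 2. Hence $\varphi(\Omega)\ne0$. □

We now put these pieces together. Since $Y_0$ does not depend on $F$, we can fix in advance a 0-basis, its chart, and a small belt $\varphi_0$ for that chart. Let $B=\varphi_0(\Omega)$.

Given $F$, start at this chart and follow the families $\Psi_t$ through the intervals of Claim 4.2. At $t=0$, and at each common endpoint of two intervals, insert a connecting curve from Claim 4.3(ii). On the last interval $M_t$ is constant, and $N_t(x)\to\infty$ for every vertex $x\notin F$. Stop at a value of $t$ for which $|\Psi_t(x)|<1/(2R)$ at all these vertices.

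We cut this curve into pieces, each of which has a single small belt by Claim 4.4. A connecting curve is cut into $O(1)$ pieces of length at most $\varepsilon$.

On an interval of Claim 4.2, the linear part of $\ell_{\sigma,\theta,t}$ has the form $f_0+tf_1$. Its sign on an edge direction $g$ can change at a positive $t$ only if $t=-f_0g/f_1g$. By Claim 2.4 these values have $O(d^2\log^2(2d\Delta))$ scales in total. By Claim 4.3(iii), each of the corresponding intervals $[2^i,2^{i+1}]$ can be cut into $O(1)$ pieces on which the chart moves by at most $\varepsilon$.

The rest of the interval consists of $O(d^2\log^2(2d\Delta))$ subintervals. The function $\max_P\ell_{\sigma,\theta,t}$ is convex in $t$, so the set where it is negative is an interval. After $O(1)$ further cuts, the interior of every remaining piece is therefore a quiet family. By continuity its belt also serves the endpoints.

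We obtain small belts $\varphi_0,\varphi_1,\dots,\varphi_p$, any two consecutive ones serving a common chart, where

$$p=O\big(d^{2k^2+2}\log^4(2d\Delta)\big)=O\big((d\Delta)^{2k^2+3}\big).$$

By (6) and the stopping rule, all vertices used by $\varphi_p$ lie in $F$. The only $(k-1)$-cycles in $F$ are $0$ and $\partial F$. Claim 4.6 therefore gives $\varphi_p(\Omega)=\partial F$. Let $X_F$ be the sum of the $p$ chains that Claim 4.5 provides for consecutive belts. It avoids $H$, has the stated size, and its boundary is $B+\partial F$. □

## 5 Unbounded polyhedra and the dependence on $k$

*Proof of Theorem 1.4.* Let $Q$ be the polyhedron in question. We cut it by one more inequality $fx\le\beta$, where $f$ does not take the value $\beta$ at any vertex.

In (a), take $f$ positive on all nonzero recession directions, and take $\beta$ larger than its value at every vertex. Then $Q'=Q\cap\{fx\le\beta\}$ is bounded. Let $P$ be defined by $Ax\le b$ together with a box containing $Q'$. The box preserves the bound on the subdeterminants, so $P$ is $\Delta$-tame. In (b), let $f$ be the objective to be minimized. Take $\beta$ above its value at the starting vertex and below all larger values at vertices, and define $Q'$ in the same way.

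In both cases Theorem 1.3 applies to $Q'$ with $k+1$ constraints. So $Q'$ has diameter $O((n\Delta)^{4k^2+15k+19})$.

A 2-face of $Q'$ lies in a face $G$ of $P$ of dimension at most $k+3$. The restriction of a row to the direction space of $G$ is determined by its values on $\dim G$ edge directions. Hence the 2-face has at most $(2\Delta+1)^{k+3}+k+1$ edges.

Take a shortest path in $Q'$ between the two vertices to be joined. A vertex of the path with $fx=\beta$ lies inside an edge of $Q$. Replace it by the endpoint of that edge with $fx<\beta$. An edge of the path lying in $fx=\beta$ crosses a 2-face of $Q$. Replace it by the boundary path of that face on the side $fx<\beta$. The result is a walk in $Q$ on which $fx<\beta$, and it is longer by a factor $O(\Delta^{k+3})$. □

Finally we show that $k$ cannot be allowed to grow freely in Theorem 1.3. The example uses the phenomenon, found by Carstensen [6], that a parametric minimum cut can have exponentially many breakpoints.

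**Theorem 5.1.** *For every odd $k$ there are a 1-tame polytope in $\mathbb R^{k+2}$ and $k$ linear equations whose addition gives diameter at least $2^{(k-1)/2}$.*

*Proof.* Let $k=2r-1$. Identify the subsets $S$ of a $2r$-element set $V$ with the 0/1 vectors $(p_1,q_1,\dots,p_r,q_r)$. For a small $\delta>0$ put

$$E_\lambda(S)=\sum_{i=1}^r\delta^i\Big[p_i\Big(2^{-i}+\sum_{j<i}2^{-j}(1-q_j)-\lambda\Big)+q_i\Big(\lambda-2^{-i}-\sum_{j<i}2^{-j}p_j\Big)\Big].$$

All products of two variables have negative coefficients. So $E_\lambda(S)=f(S)-\lambda u(S)$, where $f$ is submodular and $u\in\mathbb R^V$.

Let $\lambda\in(0,1)$ be an odd multiple of $2^{-r-1}$. Suppose that for $j<i$ the number $p_j=1-q_j$ is the $j$th binary digit of $\lambda$. Then the $i$th bracket has a unique minimum, attained when $p_i=1-q_i$ is the $i$th digit. For small enough $\delta$ the brackets are minimized lexicographically. Hence these $2^r$ values of $\lambda$ have unique and distinct minimizers, and $\psi(\lambda)=\min_SE_\lambda(S)$ has at least $2^r$ linear pieces on $[0,1]$.

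Add an element $s$ to $V$ and take a large number $M$. For nonempty $S$ let $f'(S)=f(S\cap V)$ if $s\in S$, and $f'(S)=f(S)+M$ otherwise. With $f'(\emptyset)=0$, this function is submodular. The polytope

$$P=\{x:\ x(S)\le f'(S)\text{ for all }S,\ \ x\ge-M\mathbf 1\}$$

is a translate of a polymatroid. Its edge directions have the form $e_i$ or $e_i-e_j$, so it is 1-tame.

Requiring $x|_V$ to be a multiple $\lambda u$ of $u$ takes $k$ equations. For large $M$ the resulting polygon contains the graph $x_s=\psi(\lambda)$, $0\le\lambda\le1$, in its boundary. It therefore has at least $2^r$ edges and diameter at least $2^{r-1}$. □
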